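\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{illustration}{Illustration}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\SM}{\mathit{SMSPE}}
\newcommand{\IM}{\mathit{IMSPE}}

\begin{document}

\title{Sampling all planar lower sets with linearly many points, and parameter-free G-efficient designs for kriging models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that one set of $O(n)$ points in the unit square reproduces the $L_2$ norm, up to a factor $1\pm\varepsilon$, of every bivariate trigonometric polynomial whose frequencies lie in some lower set of size $n$. This order is optimal and removes the logarithm from the earlier bound $O(n\log n)$. The point sets are nonlinear binary nets that satisfy a new criterion of evenness. They yield a single sequence of sites for noise-free kriging, chosen without knowledge of the covariance. For stationary fields on the square whose spectral density is coordinatewise decreasing and doubling, all sufficiently long initial segments have G-efficiency bounded below, relative to all designs of the same size. The bound and the required length depend only on the doubling constant and the degree of the trend. In particular they are uniform in the correlation lengths of separable exponential and Mat\'ern covariances. For periodic fields the doubling condition can be dropped, at the cost of a constant factor in the sample size. The construction is probabilistic, its constants are large, and it is restricted to two-dimensional inputs.
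\end{abstract}

\section{Introduction}

The sites of a spatial experiment usually have to be chosen before the covariance of the field is known. Yet the designs recommended for different covariances look very different: regular arrays for isotropic fields, stretched arrays under geometric anisotropy, and sparse grids for separable fields. It is natural to ask whether one design can serve all these models, and what kind of evenness it would need.

Dasgupta et al.\ (2021) considered this question for grid designs and the covariance $\sigma^2e^{-\alpha|x-x'|-\beta|y-y'|}$. Their criterion is G-optimality, which minimizes the supremum of the mean squared prediction error ($\SM$). They ordered grids by majorization of the gaps, and showed that a more even grid is never worse, whatever the values of $\alpha$ and $\beta$. This gave them parameter-free designs and rules for adding or deleting grid lines. Baran et al.\ (2015) had treated the integrated error on grids. These results rest on the exponential covariance and compare only grids with the same numbers of rows and columns. The restriction matters, since product designs can be far from optimal for separable fields (Ylvisaker, 1975). In this article, all designs compete, and the covariance ranges over a nonparametric class.

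The underlying problem is one of universal discretization. When a spectrum decreases in each coordinate, its dominant frequencies form a lower set, and a parameter-free design has to handle all such sets at once. For one prescribed set of $n$ frequencies, $O(n)$ points discretize the $L_2$ norm. This follows from the solution of the Kadison--Singer problem (Marcus et al., 2015; Nitzan et al., 2016), but the points depend on the set. Temlyakov (2018) showed that nets of $O(n)$ points work for all rectangles of frequencies simultaneously. Dai et al.\ (2023) studied all lower sets, and in the plane their bound is $O(n\log n)$. We know of no smaller bound in the literature.

The results on prediction are similar. For a given kernel, designs of optimal order are known in great generality (Dolbeault et al., 2023; Krieg et al., 2023; Neumayer and Ullrich, 2026), but they depend on the kernel or its eigenfunctions. K\"a{\ss}emodel et al.\ (2026) constructed explicit nodes of optimal order for a whole scale of spaces of mixed smoothness, with the same smoothness in every coordinate. Adcock and Gupta (2026) handled unknown anisotropy, with polylogarithmic losses.

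Our nets are built digit by digit from random tables. Their dyadic structure is the one described by Bilyk and Feldheim (2017), and the tables act like rounds of a Feistel network (Luby and Rackoff, 1988). The same tables are reused throughout the net, so that few different local configurations occur. This is what removes the logarithm. The analysis adapts the trace method of Broder and Shamir (1987), the comparison with a nonbacktracking operator (see Benaych-Georges et al., 2020), the symmetrization argument of Rudelson (1999), the barrier of Batson et al.\ (2012), and the splitting of Christ and Kiselev (2001). The passage from discretization to error bounds follows Krieg and Ullrich (2021).

For two-dimensional inputs, the main contributions are: i) a criterion of evenness for nets, and a proof that it can be met, ii) discretization of the $L_2$ norm on all lower sets of size $n$ by one set of $O(n)$ points, and iii) one sequence of designs that is G-optimal up to a constant factor for all coordinatewise decreasing spectra. In iii), either the spectrum is doubling and the factor depends on the doubling constant, or the field is periodic and a constant factor more points are used.

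Section~\ref{s:model} introduces the model. Section~\ref{s:design} gives the design criteria and the results on evenness and discretization. Prospective and retrospective designs are treated in Sections~\ref{s:pro} and~\ref{s:retro}. Section~\ref{s:ill} contains examples and Section~\ref{s:end} concludes. The longer proofs are in the appendices.

\section{Linear model and preliminaries}\label{s:model}

Let $Z(z)=p(z)+\epsilon(z)$ for $z\in[0,1]^2$, where $\epsilon$ is a centered random field with continuous covariance. The trend $p$ is an unknown element of a given space $\mathcal P$ of polynomials of degree less than $r$ in each variable. Simple kriging has $\mathcal P=\{0\}$, and in ordinary kriging $\mathcal P$ consists of the constants. The field is observed without noise on a finite set $\xi$, the design, and $Z^*$ denotes the best linear unbiased predictor.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the covariance, and put
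\[
\mathcal B(\xi)=\{h=p+h_0:\ p\in\mathcal P,\ \|h_0\|_{\mathcal H}\le1,\ h=0\text{ on }\xi\}.
\]
By the duality between kriging and splines (see Wahba, 1990), this is the unit ball of the reproducing kernel space of $Z-Z^*$. Hence
\begin{equation}\label{e:dual}
\mathit{MSPE}(z,\xi)=\EE\,(Z(z)-Z^*(z))^2=\sup_{h\in\mathcal B(\xi)}|h(z)|^2 .
\end{equation}
The value is $\infty$ if no unbiased predictor exists. Likewise, the largest eigenvalue of the covariance operator of $Z-Z^*$ is $\sup_{h\in\mathcal B(\xi)}\|h\|^2$, where $\|\cdot\|$ is the norm of $L_2([0,1]^2)$.

For $D\ge1$, let $\mathcal F_D$ be the class of covariances $\int_{\R^2}e^{i\omega\cdot(z-z')}f(\omega)\,d\omega$ whose spectral density $f>0$ satisfies
\begin{equation}\label{e:class}
f(\omega)\le Df(\omega')\quad\text{whenever }|\omega_1'|\le2|\omega_1|\text{ and }|\omega_2'|\le2|\omega_2|.
\end{equation}
This says that $f$ is coordinatewise decreasing up to a factor, and doubling. The class is closed under sums and under rescaling of either axis. Every separable exponential covariance belongs to $\mathcal F_{16}$. Products of Mat\'ern covariances of smoothness $\nu_1,\nu_2$ have $D=4^{\nu_1+\nu_2+1}$. Isotropic Mat\'ern covariances of smoothness $\nu$, with the axes rescaled in any way, have $D=4^{\nu+1}$.

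A \emph{shape} is a pair $s=(s_1,s_2)\in\N_0^2$, and $|s|=s_1+s_2$. The \emph{size} of a finite set $S$ of shapes is
\[
N(S)=\sum_{s\in S}2^{|s|}.
\]
Let $\pi_a^r$ be the orthogonal projection of $L_2[0,1)$ onto the functions that are polynomials of degree less than $r$ on each half-open dyadic interval of length $2^{-a}$, and let $\pi^r_{-1}=0$. We write
\[
\Delta_s^r=(\pi^r_{s_1}-\pi^r_{s_1-1})\otimes(\pi^r_{s_2}-\pi^r_{s_2-1}),
\]
and $H_s^r$ for its range (Alpert, 1993). The spaces $H^1_s$ are spanned by Haar functions. Finally, $T_s$ is the span of the $2^{|s|}$ functions $e^{2\pi ik\cdot z}$ with $\lfloor2^{s_i-1}\rfloor\le|k_i|<2^{s_i}$ for $i=1,2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Optimal design}\label{s:design}

The design criteria are
\[
\SM(\xi)=\sup_{z\in[0,1]^2}\mathit{MSPE}(z,\xi),\qquad \IM(\xi)=\int_{[0,1]^2}\mathit{MSPE}(z,\xi)\,dz .
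\]
The G-efficiency of an $n$-point design $\xi$ is $\inf_{|\xi'|=n}\SM(\xi')/\SM(\xi)$, where the infimum is over all designs.

A set $X\subset[0,1)^2$ of $2^m$ points is a \emph{net} if every dyadic rectangle of area $2^{-m}$ contains exactly one of them. We write $\|h\|_X^2=|X|^{-1}\sum_{z\in X}|h(z)|^2$. A net is even with respect to each shape separately. The following notion asks for evenness with respect to any collection of shapes together.

\begin{definition}[Strong evenness]\label{d:even}
A family $(X_m)_{m\ge1}$ of nets with $|X_m|=2^m$ is strongly even if there are $\delta_*,\gamma,C>0$ such that
\[
\big|\,\|h\|_{X_m}^2-\|h\|^2\,\big|\le C\,\big(2^{-m}N(S)\big)^{\gamma}\,\|h\|^2
\]
for every $m$, every $S$ with $N(S)\le\delta_*2^m$, and every $h\in\bigoplus_{s\in S}H_s^1$.
\end{definition}

\begin{theorem}\label{t:even}
A strongly even family of nets exists.
\end{theorem}
\begin{proof}
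See Appendices~\ref{a:nets}--\ref{a:tri}.
\end{proof}

We fix such a family from now on. Its evenness passes to smoother systems.

\begin{lemma}\label{l:transfer}
Let $G_s=T_s$ for all $s$, or $G_s=H^r_s$ for all $s$. Let $S$ be finite and $h\in\bigoplus_{s\in S}G_s$.
\begin{enumerate}
\item[(a)] $\|h\|^2_{X_m}\le C(1+2^{-m}N(S))\|h\|^2$.
\item[(b)] For each $\varepsilon>0$ there is $\delta>0$ such that $\big|\|h\|^2_{X_m}-\|h\|^2\big|\le\varepsilon\|h\|^2$ whenever $N(S)\le\delta2^m$.
\end{enumerate}
Here $C$ depends at most on $r$, and $\delta$ at most on $r$ and $\varepsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a:transfer}.
\end{proof}

A set $\Lambda\subset\Z^2$ is \emph{lower} if $k\in\Lambda$ and $|k'_i|\le|k_i|$ for $i=1,2$ imply $k'\in\Lambda$. A downward closed subset of $\N_0^2$ lies in such a set of at most four times its cardinality, so that convention is covered as well.

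\begin{theorem}\label{t:lower}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, if $2^m\ge C_\varepsilon n$, then
\[
(1-\varepsilon)\|h\|^2\le\frac1{2^m}\sum_{z\in X_m}|h(z)|^2\le(1+\varepsilon)\|h\|^2
\]
for every lower set $\Lambda\subset\Z^2$ with $|\Lambda|\le n$ and every $h(z)=\sum_{k\in\Lambda}a_ke^{2\pi ik\cdot z}$.
\end{theorem}
\begin{proof}
Let $S$ consist of the shapes $s$ for which $T_s$ has a frequency in $\Lambda$. Halving both coordinates and rounding toward zero maps all the frequencies of these spaces into $\Lambda$, and the map is at most nine to one. So $N(S)\le9|\Lambda|$, and Lemma~\ref{l:transfer}(b) applies.
\end{proof}

Even a single set of $n$ frequencies needs at least $n$ points, so the order cannot be improved.

\begin{remark}
The lower set may be chosen after the data are seen, as in Cohen et al.\ (2017). Let $2^m\ge2C_{1/2}n$ and let $h$ be continuous. Among all polynomials with frequencies in some lower set of size at most $n$, let $\hat p$ minimize $\|h-\hat p\|_{X_m}$, and let $p$ be any other. A union of two lower sets is lower, so $\|\hat p-p\|\le\sqrt2\,\|\hat p-p\|_{X_m}\le2\sqrt2\,\|h-p\|_\infty$. Hence $\|h-\hat p\|\le4\inf_p\|h-p\|_\infty$.
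\end{remark}

\section{Prospective designs}\label{s:pro}

List the points of $X_1,X_2,\dots$ in this order, omitting repetitions, and let $\xi_n^*$ be the first $n$ points. For $n\ge2$, the design $\xi^*_n$ contains some $X_m$ with $2^m>n/4$. The designs do not depend on the covariance, although the predictor $Z^*$ does.

Put $B_0=[-1,1]$ and $B_a=\{\omega:2^{a-1}<|\omega|\le2^a\}$ for $a\ge1$. Given a spectral density $f$, let
\[
\lambda_s=2^{-|s|}\int_{B_{s_1}\times B_{s_2}}f(\omega)\,d\omega .
\]
Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ list these numbers, with $\lambda_s$ repeated $2^{|s|}$ times, and put $\tau(n)=\sum_{i>n}\lambda_i^*$.

\begin{theorem}\label{t:square}
There are $C$ and $n_0$, depending only on $D$ and on the degree bound $r$ of the trend, such that for every covariance in $\mathcal F_D$ and every $n\ge n_0$,
\[
C^{-1}\tau(n)\le\inf_{|\xi|\le2n}\IM(\xi)\le\SM(\xi_n^*)\le C\tau(n).
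\]
In particular, the G-efficiency of $\xi_n^*$ is at least $C^{-2}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:krig}.
\end{proof}

For the separable exponential model with simple or ordinary kriging, the constants are absolute. They do not depend on $\sigma^2$, $\alpha$ or $\beta$. The pseudo-Bayesian version follows by taking expectations.

\begin{corollary}
Let the covariance parameters have any prior under which the covariance lies in $\mathcal F_D$, and let $\mathcal R(\xi)$ be the prior mean of $\SM(\xi)$. Then $\mathcal R(\xi_n^*)\le C^2\inf_{|\xi|=n}\mathcal R(\xi)$ for $n\ge n_0$, with the constants of Theorem~\ref{t:square}.
\end{corollary}

For periodic fields, the spectrum may decay at any rate.

\begin{theorem}\label{t:torus}
Consider simple or ordinary kriging with covariance $\sum_{k\in\Z^2}f_ke^{2\pi ik\cdot(z-z')}$, where the $f_k\ge0$ are summable and $f_k\le f_{k'}$ whenever $|k'_i|\le|k_i|$ for $i=1,2$. Let $\tau_{\rm per}(n)$ be the sum of all but the $n$ largest $f_k$. There is an absolute integer $C$ such that, for all $n\ge1$,
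\[
\SM(\xi^*_{Cn})\le C\tau_{\rm per}(n)\le C\inf_{|\xi|\le n}\IM(\xi).
\]
Moreover, the covariance operator of the kriging error for $\xi^*_{Cn}$ has norm at most $C\tau_{\rm per}(n)/n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:krig}.
\end{proof}

For simple kriging, the last quantity bounded is the squared worst-case $L_2$ error on the unit ball of $\mathcal H$. So for these spaces the bound of Dolbeault et al.\ (2023) holds with points that do not depend on the space.

\section{Retrospective design}\label{s:retro}

Since the designs $\xi_n^*$ are nested, they also give parameter-free rules for changing a network.

\begin{corollary}
Let the covariance lie in $\mathcal F_D$, and let $C$ and $n_0$ be as in Theorem~\ref{t:square}.
\begin{enumerate}
\item[(a)] If $\xi$ is any existing design and $n\ge\max(|\xi|,n_0)$, then $\xi\cup\xi_n^*$ has G-efficiency at least $C^{-2}$.
\item[(b)] Starting from $\xi_n^*$, sites may be added one at a time in the listed order, or deleted one at a time in the reverse order. The G-efficiency is at least $C^{-2}$ at every stage with at least $n_0$ sites.
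\end{enumerate}
\end{corollary}
\begin{proof}
In (a), the union has at most $2n$ points and predicts at least as well as $\xi_n^*$. In (b), every stage is some $\xi^*_{n'}$. Now apply Theorem~\ref{t:square}.
\end{proof}

\section{Illustration}\label{s:ill}

\begin{illustration}
For fixed parameters, counting the shapes with $\lambda_s$ above a threshold gives the following orders. By Theorem~\ref{t:square}, each is the optimal order of the $\SM$, and the same designs $\xi_n^*$ attain all of them.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Covariance & Order of $\lambda_s$ & Order of $\tau(n)$\\ \hline
Separable exponential & $4^{-|s|}$ & $n^{-1}(\log n)^2$\\
Product Mat\'ern, $\nu_1=\nu_2=\nu$ & $2^{-(2\nu+1)|s|}$ & $n^{-2\nu}(\log n)^{2\nu+1}$\\
Product Mat\'ern, $\nu_1<\nu_2$ & $2^{-(2\nu_1+1)s_1-(2\nu_2+1)s_2}$ & $n^{-2\nu_1}$\\
Isotropic Mat\'ern & $2^{-(2\nu+2)\max(s_1,s_2)}$ & $n^{-\nu}$\\ \hline
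\end{tabular}
\end{center}
A grid with $n$ points has a gap of order at least $n^{-1/2}$ on one axis. For the first row, the formula of Dasgupta et al.\ (2021) then gives $\SM\ge cn^{-1/2}$. So the G-efficiency of the best grid is $O(n^{-1/2}(\log n)^2)$.
\end{illustration}

\begin{illustration}
Nets need not be strongly even. In the Hammersley net of $2^m$ points, digit $i$ of the first coordinate equals digit $m+1-i$ of the second. The difference of the two corresponding Rademacher functions therefore vanishes on the net. Its shapes are $(i,0)$ and $(0,m+1-i)$, and for $i=\lceil m/2\rceil$ their total size is at most $3\cdot2^{m/2}$.
\end{illustration}

\section{Concluding remarks}\label{s:end}

For two-dimensional inputs, this paper establishes:
\begin{itemize}
\item the existence of nets that are even with respect to every collection of dyadic shapes whose size is a small fraction of the number of points,
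\item universal $L_2$ discretization for lower sets with the optimal order of points,
\item one nested sequence of designs whose G-efficiency is bounded below on each class $\mathcal F_D$, from some sample size on.
\end{itemize}

The proof shows that random tables work with probability at least $1/2$. It gives no explicit tables, and its constants are far too large for practical use. Condition \eqref{e:class} refers to the coordinate axes, and it excludes the Gaussian covariance on the square. The construction uses the one-dimensional ordering of the aspect ratios of planar rectangles. We do not know whether Theorem~\ref{t:lower} holds with three or more inputs.

\appendix

\section{Appendix: Admissible nets}\label{a:nets}

In Appendices~\ref{a:nets}--\ref{a:tri}, an \emph{interval} is a finite set of consecutive integers, and $I<J$ means that $I$ lies to the left of $J$. The letters $x,y$ denote binary strings indexed by $\Z$, with restrictions such as $x_I$ and $x_{<i}$. Addition modulo $2$ is written $\oplus$.

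Let $K=2^{13}$, and let $\ell_0$ be a sufficiently large power of two. For a power of two $\ell$, the \emph{$\ell$-block} number $n$ is the interval $(n\ell,(n+1)\ell]$. For each such $\ell\ge\ell_0$ and each residue of $n$ modulo $2K$, choose a \emph{table}
\[
\varphi_{\ell,n}:\{0,1\}^{K\ell}\times\{0,1\}^{K\ell}\to\{0,1\}^\ell .
\]
All entries of all tables are independent and uniform. The \emph{address} of $(x,y)$ for block $n$ consists of $x$ on the blocks $n-K-1,\dots,n-2$ and $y$ on the blocks $n+2,\dots,n+K+1$. The value of the table at this address is the \emph{mask}. We index its bits by the positions $i$ of the block and call them $g_{\ell,i}(x,y)$.

Fix an interval $W$, bits $c_i$ for $i\in W$, and digits $x_i,y_i$ for $i\notin W$. These data define an \emph{admissible net} on $W$. It is the set $X$ of all $(x_W,y_W)$ such that
\begin{equation}\label{e:net}
x_i\oplus y_i=c_i\oplus\bigoplus_{\ell_0\le\ell<|W|}g_{\ell,i}(x,y)\qquad(i\in W).
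\end{equation}
The law of the construction is invariant under $i\mapsto1-i$ with $x$ and $y$ exchanged. For an interval $I\subset W$, an \emph{$I$-box} is a class of points of $X$ that agree in $x$ to the left of $I$ and in $y$ to the right of $I$. We record four properties.

\medskip
\noindent\textbf{(N1)} The right side of \eqref{e:net} depends only on $x_{<i}$ and $y_{>i}$. So for each cut $a$, the digits $(x_{\le a},y_{>a})$ in $W$ label the points of $X$ bijectively. Moving the cut across position $i$ exchanges $y_i$ and $x_i$ by means of equation $i$ alone. When the cut moves across a block, the new digits on that block are a bijective function of its mask, all else being fixed.

\noindent\textbf{(N2)} An $I$-box has $2^{|I|}$ points, with distinct $x_I$ and distinct $y_I$. If $I<J$, an $I$-box and a $J$-box share at most one point, because $y_J$ is constant on the former.

\noindent\textbf{(N3)} Each $I$-box, read on $I$, is an admissible net on $I$, since the terms with $\ell\ge|I|$ are constant on it. Conversely, an admissible net on $I$ is a box of an admissible net on any larger interval. To see this, choose the constants of the larger net so that it contains one given point of the smaller one, with its outside digits.

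\noindent\textbf{(N4)} If $|W|\le K\ell$, the $\ell$-blocks meeting $W$ have independent tables. Up to translation by multiples of $2K^2\ell$, the data that affect such a net can be chosen in at most $2^{C\ell}$ ways, with $C$ absolute. Indeed, only $O(K^2\ell)$ outside digits are read.

\medskip
Operators act on $\R^X$ with counting measure, and $d(L)$ is the largest diagonal entry of $L$. A scalar added to an operator means that multiple of the identity. An operator is \emph{$I$-local} if it is block diagonal for the $I$-boxes, and each block is obtained by one nonrandom \emph{rule} from the set of strings $(x_I,y_I)$ in the box.

Let $E_I$ denote averaging over $I$-boxes. For $j\ge1$, define the orthogonal projections
\[
P_{v,j}=(-1)^{y_v}E_{(v-j,v]}(-1)^{y_v},\qquad Q_{u,j}=(-1)^{x_u}E_{[u,u+j)}(-1)^{x_u}.
\]
They have constant diagonal $2^{-j}$, and they increase when $j$ decreases. A \emph{profile} on an interval $U$ is a function $j:U\to\N$ with $|j(i+1)-j(i)|\le1$, and its \emph{mass} is $\sum_{i\in U}2^{-j(i)}$. The operators $\sum_{v\in U}P_{v,j(v)}$ and $\sum_{u\in U}Q_{u,j(u)}$ are called \emph{left sums} and \emph{right sums}. A sum \emph{lives in} $I$ if the intervals of all its projections lie in $I$, and it is then $I$-local. At most $2^{C|I|}$ sums live in $I$.

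\begin{lemma}\label{l:mean}
Let $\ell\ge\ell_0$ and $|W|\le K\ell$. Let an $\ell$-block $\Gamma\subset W$ and an interval $I\subset W$ be separated by a whole $\ell$-block. Let $A$ be $I$-local with zero diagonal, and label the points at a cut on the other side of $\Gamma$ from $I$. Then the mean of $A$ over the table of $\Gamma$, with all other tables fixed, is $E_\Gamma AE_\Gamma$.
\end{lemma}
\begin{proof}
In the labels at the end of $\Gamma$ that faces $I$, the matrix $A$ does not depend on this table. Crossing $\Gamma$ permutes the labels within each $\Gamma$-box, which does not affect $E_\Gamma AE_\Gamma$. Two distinct points of an $I$-box have different addresses, by (N2). So by (N1), their new labels are independent and uniform in their respective $\Gamma$-boxes.
\end{proof}

\section{Appendix: Averaging over a distant block}\label{a:base}

\begin{lemma}\label{l:base}
With probability at least $3/4$, the following statement and its mirror image for $Q_{u,j}$ hold in every admissible net. If $\Gamma$ is an $\ell$-block, $j\le\ell/8$ and $8\ell\le\min\Gamma-v\le200\ell$, then
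\[
\|E_\Gamma P_{v,j}E_\Gamma\|\le(2^{2\ell_0}+1)\,2^{-j}.
\]
\end{lemma}
\begin{proof}
We use the matrix Hoeffding inequality (Tropp, 2012, Theorem~1.3). It says that the average of $q$ independent, centered, symmetric $k\times k$ matrices of norm at most $b$ has norm above $tb$ with probability at most $2ke^{-qt^2/8}$.

Put $S_j=2^jP_{v,j}$ and let $\ell\ge32\ell_0$. By (N3), we may take $W$ to be the smallest interval containing $(v-j,v]$ and $\Gamma$. Then $|W|\le202\ell\le K\ell/32$. Label the points at the left end of $\Gamma$. The matrix $S_j$ is block diagonal with one block for each of the $2^\ell$ values of $y_\Gamma$, and $\|E_\Gamma S_jE_\Gamma\|$ is the norm of the average of these blocks.

First consider the table of scale $\ell/32$ whose block contains $v$. Condition on everything except the bits of its masks at position $v$. These bits change $y_v$, but not the boxes of $(v-j,v]$. The address contains $y_\Gamma$, so the $2^\ell$ blocks are independent. There is $j'\le\min(j,\ell/16)$ such that two points of a $(v-j,v]$-box have the same address exactly when they share a $(v-j',v]$-box. So $S_{j'}$ does not depend on these bits, and it is the mean of $S_j$. Taking $t=2^{-\ell/3}$, we get
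\begin{equation}\label{e:b1}
\|E_\Gamma S_jE_\Gamma\|\le\|E_\Gamma S_{j'}E_\Gamma\|+2^{\ell/8-\ell/3},
\end{equation}
except with probability at most $2^{C\ell}\exp(-2^{\ell/3}/8)$.

Next let $\Gamma'$ be the $(\ell/2)$-block with $4\ell\le\min\Gamma'-v<9\ell/2$, and condition on all tables except its own. Again the $2^\ell$ blocks are independent. By Lemma~\ref{l:mean}, the mean of $S_{j'}$ is $1-E_{\Gamma'}+E_{\Gamma'}S_{j'}E_{\Gamma'}$. With the same exceptional probability,
\begin{equation}\label{e:b2}
\|E_\Gamma S_{j'}E_\Gamma\|\le\max\big(1,\|E_{\Gamma'}S_{j'}E_{\Gamma'}\|\big)+2^{\ell/8-\ell/3}.
\end{equation}

By (N4), if $\ell_0$ is large, all instances of \eqref{e:b1}, \eqref{e:b2} and their mirror images hold with probability at least $3/4$. The pair $(j',\Gamma')$ satisfies the hypotheses at scale $\ell/2$, so we can iterate. For $\ell\le16\ell_0$ we have $\|S_j\|\le2^{2\ell_0}$, and the accumulated errors are less than $1$.
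\end{proof}

\section{Appendix: A trace estimate}\label{a:trace}

Let $\ell\ge\ell_0$. Let $I<J$ have $g$ positions between them, where $32\ell\le g<64\ell$. Assume that $|I|,|J|\le c_1\ell$, where $c_1\le1/8$ is a small absolute constant. Consider an admissible net on the smallest interval $W$ containing $I$ and $J$. Choose $\ell$-blocks $\Gamma_1,\dots,\Gamma_4$ with numbers $n,n+3,n+6,n+9$, separated from both $I$ and $J$ by at least $8\ell$ positions. The \emph{middle cut} lies between blocks $n+4$ and $n+5$.

We call $x_{\Gamma_1}$ the \emph{$x$-color} of a point and $y_{\Gamma_4}$ its \emph{$y$-color}. The addresses for $\Gamma_2$ and $\Gamma_3$ each contain both colors, $x_I$ and $y_J$. Together they contain the whole label at the middle cut.

\begin{lemma}\label{l:trace}
Fix all tables except those of $\Gamma_1,\dots,\Gamma_4$. Let $A$ be $I$-local and $B$ be $J$-local. Suppose both are symmetric, with zero diagonal and rows of Euclidean norm at most $1$. Let $\Sigma$ multiply by independent random signs, one for each $x$-color. Then
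\[
\EE\,\|(\Sigma BA)^\ell\|_{\rm HS}^2\le C^\ell
\]
with an absolute constant $C$, where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.
\end{lemma}
\begin{proof}
\emph{Walks.} A \emph{$J$-step} moves to another point of the same $J$-box. It preserves $x$ to the left of $J$, hence the $x$-color, and it is specified by the new value of $y_J$. An \emph{$I$-step} is defined symmetrically and preserves the $y$-color. The weight $w$ of a step is the absolute value of the corresponding entry of $B$ or $A$.

The squared norm is a sum over pairs of walks from a common point $e_0$. Each walk has $2\ell$ alternating steps and begins with a $J$-step. After averaging over $\Sigma$, a pair survives only if no $x$-color is used by exactly one $J$-step. There are at most $2^{66\ell}$ labels for $e_0$, so we fix one and bound the expected sum of the products of weights over surviving pairs. Write the pair as $(e_t)_{|t|\le2\ell}$, visited in the order $0,1,\dots,2\ell,-1,\dots,-2\ell$. The \emph{parent} $t^-$ of $t\ne0$ is its neighbor closer to $0$.

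\emph{Exposure.} We reveal masks only when they are needed, starting with the four masks of $e_0$. After a $J$-step, the new point is computed by queries to $\Gamma_4,\Gamma_3,\Gamma_2,\Gamma_1$ in this order, with outputs $y_{\Gamma_4},\dots,y_{\Gamma_1}$. After an $I$-step the order is reversed, and the outputs are $x_{\Gamma_1},\dots,x_{\Gamma_4}$.

A query is \emph{fresh} if its address has not occurred before for that block. By (N1), its output is then uniform given the past. A \emph{collision} is a fresh query at a time $t\ne0$ whose output equals the corresponding digits of an earlier point. Its conditional probability is at most $4\ell2^{-\ell}$. Let $q$ be the number of collisions.

A time $t$ is \emph{new} if $t=0$ or its query to $\Gamma_2$ or $\Gamma_3$ is fresh, and \emph{old} otherwise. It is \emph{regular} if $t\ne0$ and all four of its queries are fresh and none is a collision.

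\emph{Claim 1. If $t^-\ne0$ is new and there is no collision at $t^-$ or $t$, then $t$ is regular.} By symmetry, suppose that $t^-$ was reached by an $I$-step. Then its value of $x_{\Gamma_2}$ or $x_{\Gamma_3}$ has not occurred before. The $\Gamma_4$-address of $e_t$ contains this value, and it differs from that of $e_{t^-}$ in $y_J$. So it is fresh. Its output $y_{\Gamma_4}$ has not occurred before and belongs to the other three addresses, which are therefore fresh too.

Let $\mathcal E$ be the set of new times that are not regular or have a parent that is not regular. By Claim 1, there are $O(q+1)$ maximal runs of old times, and then $|\mathcal E|=O(q+1)$. The \emph{class} of a color is the set of new times with that color. Call a step \emph{generic} if its two times are regular and form the whole class of the color that it preserves.

\emph{Claim 2. Each class has at most two members outside $\mathcal E$, and all but $O(q+1)$ steps into new times are generic.} Consider an $x$-color. A regular time reached by an $I$-step is the first occurrence of its $x$-color. A time outside $\mathcal E$ in the class is either this first occurrence or its only child. The same argument applies to $y$-colors. So at most $5|\mathcal E|$ new times belong to a class that meets $\mathcal E$, and the step into any other new time is generic.

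\emph{Claim 3. If the step into $t$ is generic, every visited point with the preserved color is $e_{t^-}$ or $e_t$.} Only old times need to be considered. The $\Gamma_2$- and $\Gamma_3$-addresses of such a point first occurred at new times of the same color, hence at $t^-$ or $t$. Both addresses contain $(x_I,y_J)$, which distinguishes $e_{t^-}$ from $e_t$. So both come from the same point, and together they determine it.

\emph{Claim 4. In a surviving pair, all but $O(q+1)$ generic steps are repeated, meaning that another step joins the same two points.} For a generic $J$-step, another $J$-step has the same $x$-color, and Claim 3 applies. Now let the step into $t$ be a generic $I$-step. With $O(q+1)$ exceptions, the $J$-step into $t^-$ is generic, and so it is repeated. Then $e_{t'}=e_{t^-}$ at some other time $t'$ incident to a $J$-step. Since $t^-$ is new, $t'\ne0$, so $t'$ is also incident to an $I$-step. By Claim 3, this step repeats the step into $t$.

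A generic step ends at a point not seen before, so distinct generic steps join distinct pairs of points. Call the repeated generic steps \emph{paid}. Since all weights are at most $1$, the product of all weights is at most $\prod_{\rm paid}w^2$.

\emph{Counting.} The \emph{pattern} of a pair records, for each $t\ne0$, one of three possibilities: the step into $t$ is paid, or $t$ is new and the step is not paid, or $t$ is old. For an old $t$, it also records the time at which the $\Gamma_2$-address of $e_t$ first occurred, by its rank in the class of the preserved color. That address contains $x_I$ and $y_J$, so the rank determines the step. By Claim 2, there are at most $(C(q+1))^{4\ell}$ patterns for given $q$.

Fix $q$ and a pattern, and generate the walks at random while exposing the masks. At a paid step, choose the next point with probability $w^2$, and stop with the remaining probability. At the $O(q+1)$ other steps into new times, choose the new $x_I$ or $y_J$ uniformly. At old times, follow the pattern, and stop if this is impossible. These choices use only information already revealed, since the weights in a box depend only on its outside digits and the fixed tables.

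There are at most $16\ell$ queries after time $0$, so this process has $q$ collisions with probability at most $(64\ell^22^{-\ell})^q$. The expected contribution of the pattern is therefore at most
\[
2^{Cc_1\ell(q+1)}\,(64\ell^22^{-\ell})^q\le2^{\ell/4-q\ell/2},
\]
if $c_1$ is small and $\ell_0$ is large. Finally, $\sum_{q\ge0}(C(q+1))^{4\ell}2^{\ell/4-q\ell/2}\le C^\ell$ with a larger $C$.
\end{proof}

\section{Appendix: Separated local operators}\label{a:key}

\begin{lemma}\label{l:key}
In the setting of Appendix~\ref{a:trace}, let $L\ge0$ be $I$-local and $R\ge0$ be $J$-local. Put
\[
b=d(L)\|R\|+d(R)\|L\|,\qquad \mu=\|L^{1/2}E_{\Gamma_4}R^{1/2}\|^2 .
\]
For every $a>0$ there is $C_a$ such that $\|L^{1/2}R^{1/2}\|^2\le C_a(b+\mu)$ with probability at least $1-2^{-a\ell}$.
\end{lemma}
\begin{proof}
Fix all tables except those of $\Gamma_1,\dots,\Gamma_4$. This fixes $d(L)$, $d(R)$, $\|L\|$ and $\|R\|$, which we may assume to be positive. Label the points at the middle cut. Let $A$ and $B$ be the off-diagonal parts of $L$ and $R$, and put $L'=d(L)+A$ and $R'=d(R)+B$. Then $L\le L'\le L+d(L)$, and similarly for $R$. So it suffices to bound $Y=\|L'^{1/2}R'L'^{1/2}\|$.

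Condition also on the tables of $\Gamma_1,\Gamma_2,\Gamma_3$, which fixes $L'$ and $\mu$. By Lemma~\ref{l:mean}, $\EE R'\le d(R)+E_{\Gamma_4}RE_{\Gamma_4}$, and so $\|L'^{1/2}(\EE R')L'^{1/2}\|\le2b+\mu$. The restrictions of $B$ to different $x$-colors are independent, since the $\Gamma_4$-address contains the $x$-color. Let $F=\Sigma B$, and write $|\cdot|_p$ for the conditional $L_p$ norm with $p=2\ell$. Symmetrization gives
\begin{equation}\label{e:sym}
|Y|_p\le2b+\mu+2\,\big|\,\|L'^{1/2}FL'^{1/2}\|\,\big|_p .
\end{equation}

Let $\rho$ be the spectral radius of $FA$, and let $t\ge t_0=\rho+16d(L)\|R\|$. Since $\|F\|\le\|R\|$, we can define the symmetric matrix $G_t=F(t+d(L)F)^{-1}$. The matrix
\[
1-G_tL'=(t+d(L)F)^{-1}(t-FA)
\]
is invertible. So $1$ is never an eigenvalue of $L'^{1/2}G_tL'^{1/2}$. This matrix tends to $0$ as $t\to\infty$, and hence it is at most $1$ for all $t\ge t_0$. Also,
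\[
F\le tG_t+\frac{2d(L)}tF^2,\qquad F^2=B^2\le2\|R\|R'+d(R)^2 .
\]
Taking $t=t_0$, and repeating the argument for $-F$, we obtain
\[
\|L'^{1/2}FL'^{1/2}\|\le\rho+16b+Y/4 .
\]
With \eqref{e:sym}, this gives $|Y|_p\le68b+2\mu+4|\rho|_p$.

The rows of $A$ and $B$ have squared norms at most $d(L)\|L\|$ and $d(R)\|R\|$, whose product is at most $b^2$. Since $\rho^p\le\|(FA)^\ell\|^2_{\rm HS}$, Lemma~\ref{l:trace} gives $\EE\rho^p\le(Cb)^p$, where the mean is now over all four tables and the signs. Hence $\EE\,(Y/(b+\mu))^p\le C^p$, and Markov's inequality finishes the proof.
\end{proof}

Put $c_0=c_1/64$ and $g_0=32\ell_0$.

\begin{result}\label{r:key}
For every $a_0$ there is $C_0\ge1$ with the following property. Suppose that, for each $k$, we are given a list of at most $2^{a_0k}$ rules for positive semidefinite local operators on intervals of length $k$. With probability at least $1/2$, the conclusion of Lemma~\ref{l:base} holds, and in every admissible net
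\begin{equation}\label{e:key}
\|L^{1/2}R^{1/2}\|^2\le C_0\big(d(L)\|R\|+d(R)\|L\|\big)
\end{equation}
under the following conditions.
\begin{enumerate}
\item[(i)] The intervals $I<J$ have $g\ge g_0$ positions between them, and $|I|,|J|\le c_0g$.
\item[(ii)] $L$ is a left sum living in $I$ or a listed $I$-local operator, and $R$ is a right sum living in $J$ or a listed $J$-local operator.
\item[(iii)] $L$ is a left sum or $R$ is a right sum.
\end{enumerate}
\end{result}
\begin{proof}
By (N3), it suffices to treat nets on the smallest interval containing $I$ and $J$. Choose $\ell$ with $32\ell\le g<64\ell$. By (N4), there are at most $2^{a_1\ell}$ choices of the net, the intervals and the rules, where $a_1$ depends only on $a_0$. Apply Lemma~\ref{l:key} with $a=a_1+1$ to each choice. The total failure probability is at most $\sum_{\ell\ge\ell_0}2^{-\ell}<1/4$.

If $L$ is a left sum, then Lemma~\ref{l:base}, summed over its terms, gives
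\[
\mu\le\|R\|\,\|E_{\Gamma_4}LE_{\Gamma_4}\|\le Cd(L)\|R\| .
\]
If $R$ is a right sum, the mirror statement gives $\mu\le Cd(R)\|L\|$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{t:even}}\label{a:tri}

For a profile $j$ on $U$, write $P_v=P_{v,j(v)}$ and $Q_u=Q_{u,j(u)}$. Let $\mathcal T$ be the block matrix indexed by $U\times U$ whose $(u,v)$ block is $Q_uP_v$ for $v\le u$, and zero otherwise. By (N3), we may enlarge the net so that it contains all the intervals that we use.

Number the positions of an admissible net $1,\dots,m$, and in the next formula read $x_0=y_{m+1}=0$. For $0\le u<v\le m+1$, let $\mathcal H_{u,v}$ be the space of functions on the net of the form $(-1)^{x_u+y_v}F(x_{<u},y_{>v})$.

\begin{lemma}\label{l:red}
Let $h=\sum_{(u,v)\in S}h_{u,v}$ with $h_{u,v}\in\mathcal H_{u,v}$. There is a profile on the possibly empty interval $U=[\min_Sv,\max_Su]$, of mass at most $6\sum_S2^{u-v}$, such that
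\[
\Big|\,\|h\|^2-\sum_S\|h_{u,v}\|^2\Big|\le2\|\mathcal T\|\sum_S\|h_{u,v}\|^2 .
\]
Here the norms are those of $\R^X$.
\end{lemma}
\begin{proof}
If $\max(u,u')<\min(v,v')$, label the points at a cut between these two numbers. The digits of the label are independent and uniform, so distinct spaces $\mathcal H_{u,v}$ and $\mathcal H_{u',v'}$ are orthogonal. Put $F_v=\sum_uh_{u,v}$ and $G_u=\sum_vh_{u,v}$. It follows that
\[
\|h\|^2-\sum_S\|h_{u,v}\|^2=2\sum_{v\le u}\langle F_v,G_u\rangle,\qquad \sum_v\|F_v\|^2=\sum_u\|G_u\|^2=\sum_S\|h_{u,v}\|^2 .
\]
Take $j(i)=\min_{(u,v)\in S}\big(v-u+\min(|i-u|,|i-v|)\big)$. This is a profile with the stated bound on its mass. The function $h_{u,v}$ is fixed by $P_{v,v-u}$ if $v\le m$, and by $Q_{u,v-u}$ if $u\ge1$. So $P_vF_v=F_v$ and $Q_uG_u=G_u$ for all indices in $U$. This remains true after extension by zero to a larger net.
\end{proof}

We now fix tables for which Result~\ref{r:key} holds, with the lists described at the end of the next proof. Let $M_0=1200$.

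\begin{lemma}\label{l:cross}
Let a profile on $U$ have mass at most $\delta\le1/2$, and let $a\in U$. Assume that, in all admissible nets, all left and right sums with at most $|U|$ terms and mass at most $16\delta$ have norm at most $M_0$. Then the submatrix $(Q_uP_v)_{v\le a\le u}$ has norm at most $C\delta^\gamma$, with absolute $C$ and $\gamma>0$.
\end{lemma}
\begin{proof}
Measure positions from $a$, so that $a=0$. Put $j_0=\lfloor\log_2(1/\delta)\rfloor$, and replace $j(i)$ by $\min(j(i),\,j_0+\lceil|i|^{1/2}\rceil)$. This enlarges the projections and cannot decrease the norm. We still have a profile with $j\ge j_0$, and its mass is at most $\delta'=8\cdot2^{-j_0}\le16\delta$.

Let $\eta=c_0/10$ and $r_k=C_1j_0(1+\eta)^k$ for $k\ge0$. Take the absolute constant $C_1$ so large that $r_0\ge2g_0$, and $j(i)\le\eta r$ whenever $r\ge r_0$ and $|i|\le2r$. An index $i$ has \emph{level} $k$ if $r_k\le|i|<r_{k+1}$, and level $-1$ if $|i|<r_0$. The right sum over the positive indices of level $k\ge0$ lives in $J_k=[r_k,(1+2\eta)r_k]$, and the left sum over the negative ones lives in $-J_k$. Fix an integer $M$ with $(1+\eta)^{1-M}\le\eta$. All projections with indices of level at most $k-M$ then live in $I_k=[-2\eta r_k,2\eta r_k]$. Let $k^-$ and $k^+$ be the levels of $v$ and $u$. We divide the pairs $(v,u)$ into four parts.

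\emph{Part 1: $k^-,k^+<M$.} There are $O(j_0^2)$ such pairs, so it suffices to show that $\|Q_uP_v\|^2\le C2^{-cj_0}$. We may assume that $j_0$ is large. Let $\ell$ be the power of two in $(j_0/32,j_0/16]$. If $u-v\le100\ell$, take an $\ell$-block $\Gamma$ with $8\ell\le\min\Gamma-u<9\ell$. Then $\Gamma\subset(u,u+j_0)$, so $Q_u\le E_\Gamma$. Also $P_v\le P_{v,\ell/8}$, and Lemma~\ref{l:base} gives the bound $C2^{-\ell/8}$. If $u-v>100\ell$, apply \eqref{e:key} to the larger projections $P_{v,j'}$ and $Q_{u,j'}$ with $j'=\lfloor c_0\ell\rfloor$.

\emph{Part 2: $\max(k^-,k^+)\ge M$ and $|k^--k^+|<M$.} The submatrix of one pair of levels has norm $\|L^{1/2}R^{1/2}\|$, where $L$ and $R$ are the corresponding sums. By \eqref{e:key}, this is at most $(2C_0M_0\delta')^{1/2}$. These submatrices occupy fewer than $2M$ block diagonals, so this part has norm $O(\delta^{1/2})$.

\emph{Part 3: $k^+\ge M$ and $k^-\le k^+-M$.} It suffices to treat one residue class of $k^+$ modulo $M$. Let $k_1<k_2<\cdots$ be its levels that occur. Let $R_i$ be the right sum of level $k_i$, and let $\delta_i>0$ be its constant diagonal. Define $\Phi\big((f_v)_{v\le0}\big)=\sum_vP_vf_v$. Put $\Phi_i=\Phi\Pi_i$, where $\Pi_i$ keeps the coordinates of level at most $k_i-M$. The squared norm of this part is the norm of the last of the matrices
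\[
Y_0=0,\qquad Y_i=Y_{i-1}+\Phi_i^*R_i\Phi_i .
\]
Put $\kappa=4C_0M_0$ and $t_i=\kappa(\delta'+\delta_1+\dots+\delta_i)\le2\kappa\delta'$. We prove by induction that
\begin{equation}\label{e:barrier}
Y_i<t_i\qquad\text{and}\qquad d\big(\Phi(t_i-Y_i)^{-1}\Phi^*\big)\le1/\kappa .
\end{equation}
This bounds the norm of Part 3 by $O(\delta^{1/2})$.

For $i=0$, \eqref{e:barrier} follows from $d(\Phi\Phi^*)\le\delta'$. Assume it for $i-1$, and put $G=(t_i-Y_{i-1})^{-1}$. Then $0<G\le1/(\kappa\delta_i)$, and $G$ commutes with $\Pi_i$. The operator $L=\Phi_iG\Phi_i^*=\Phi G\Phi_i^*$ is $I_{k_i}$-local, with
\[
d(L)\le1/\kappa,\qquad\|L\|\le M_0/(\kappa\delta_i).
\]
It will be on our lists. So \eqref{e:key}, applied to $I_{k_i}<J_{k_i}$, gives
\[
\|G^{1/2}\Phi_i^*R_i\Phi_iG^{1/2}\|=\|L^{1/2}R_i^{1/2}\|^2\le2C_0M_0/\kappa=1/2 .
\]
Hence $Y_i<t_i$, and
\[
\Phi(t_i-Y_i)^{-1}\Phi^*\le\Phi G\Phi^*+2LR_iL .
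\]
Each row of $L$ is supported in an $I_{k_i}$-box, which meets each $J_{k_i}$-box at most once. So for every point $e$,
\[
(LR_iL)_{ee}=\delta_i(L^2)_{ee}\le\delta_iM_0(\Phi G^2\Phi^*)_{ee}.
\]
On the other hand, $(t_{i-1}-Y_{i-1})^{-1}\ge G+\kappa\delta_iG^2$ and $\kappa\ge2M_0$. So no diagonal entry in \eqref{e:barrier} increases, and the induction is complete.

\emph{Part 4: $k^-\ge M$ and $k^+\le k^--M$.} This is the mirror image of Part 3.

\emph{The lists.} They consist of the rules for all the operators $L$ in Part 3 and their mirror images. On a box where $t_i-Y_{i-1}$ is not positive definite, the rule returns zero. For fixed $\kappa$, such a rule is determined by $j_0$, $k_i$, and the restriction of the profile to $[-2r_{k_i},2r_{k_i}]$. Since $r_{k_i}=O(|I_{k_i}|)$, there are at most $2^{a_0k}$ rules for intervals of length $k$, with an absolute $a_0$ that does not depend on $\kappa$. So we may fix $a_0$, then $C_0$, then $\kappa$ and the lists, and finally the tables.
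\end{proof}

\begin{result}\label{r:tri}
There are absolute $\delta_0,C_2>0$ such that, in every admissible net, every profile of mass at most $\delta\le\delta_0$ has $\|\mathcal T\|\le C_2\delta^\gamma\le1$.
\end{result}
\begin{proof}
With $C$ and $\gamma$ from Lemma~\ref{l:cross}, put $C_2=C/(1-2^{-\gamma})$, and choose $\delta_0\le1/2$ with $C_2\delta_0^\gamma\le1$. We use induction on $|U|$, the empty case being trivial.

Consider a left sum over an interval $V$ with $|V|\le|U|$ and mass at most $\delta_0/12$. Any $F_v$ in the range of its term $P_v$ is an orthogonal sum of functions $h_{u,v}\in\mathcal H_{u,v}$ with $u\le v-j(v)$. Lemma~\ref{l:red} then produces a profile of mass at most $\delta_0$ on an interval shorter than $V$. By induction, $\|\sum_vF_v\|^2\le3\sum_v\|F_v\|^2$, so the left sum has norm at most $3$. The same holds for right sums.

A sum of mass at most $16\delta_0$ splits greedily into at most $400$ consecutive pieces, each of which is a single projection or has mass at most $\delta_0/12$. So the assumption of Lemma~\ref{l:cross} holds for $U$ and all its subintervals.

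Choose $a\in U$ so that the parts of $U$ strictly to its left and right both have mass at most $\delta/2$. Then $\mathcal T$ is the submatrix of Lemma~\ref{l:cross} plus the direct sum of the matrices $\mathcal T$ of the two parts. Repeating this inside the parts gives $\|\mathcal T\|\le C\sum_{i\ge0}(2^{-i}\delta)^\gamma=C_2\delta^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:even}]
Take any admissible net on $[1,m]$, and let $X_m$ consist of the points
\[
\Big(\sum_{i=1}^mx_i2^{-i},\ \sum_{i=1}^my_i2^{-(m+1-i)}\Big).
\]
By (N1), it is a net. If $|s|\le m$, restriction maps $H_s^1$ into $\mathcal H_{u,v}$ with $(u,v)=(s_1,m+1-s_2)$, and $\|h_s\|_{X_m}=\|h_s\|$ for $h_s\in H^1_s$. Since $2^{u-v}=2^{|s|-m-1}$, the profile in Lemma~\ref{l:red} has mass at most $3N(S)2^{-m}$. Result~\ref{r:tri} now gives Definition~\ref{d:even} with $\delta_*=\delta_0/3$. Complex functions are split into real and imaginary parts.
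\end{proof}

\section{Appendix: Proof of Lemma~\ref{l:transfer}}\label{a:transfer}

We first prove (a) for Haar functions. A dyadic rectangle of area $2^{-|s|}$ contains at most $\max(1,2^{m-|s|})$ points of $X_m$, which gives (a) for a single shape. A general $S$ splits into $O(1+2^{-m}N(S))$ parts, each of which is a single shape or has size at most $\delta_*2^m$. Strong evenness and the Cauchy--Schwarz inequality then give (a).

Now let $h=\sum_{s\in S}h_s$ with $h_s\in G_s$. For $w\in\Z^2$, let $w^+$ and $w^-$ be the sums of the positive and negative parts of its coordinates. Put $\Delta^1_{s+w}=0$ if $s+w\notin\N_0^2$. We claim that
\begin{equation}\label{e:decay}
\|\Delta^1_{s+w}h_s\|\le C2^{-w^+-w^-/2}\|h_s\| .
\end{equation}
The operators are tensor products, so it suffices to check this in one variable. For $w>0$, it follows from the Poincar\'e inequality on dyadic intervals and the Bernstein or Markov inequality. For $w<0$ and $G_s=H_s^r$, the left side vanishes. For $w<0$ and $G_s=T_s$, it follows by duality, because a step function $\psi$ with step $2^{-a}$ satisfies $\sum_{|k|\ge t}|\hat\psi(k)|^2\le C2^at^{-1}\|\psi\|^2$.

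Put $h^w=\sum_{s\in S}\Delta^1_{s+w}h_s$. Its terms have distinct shapes, of total size at most $2^{w^+}N(S)$. By \eqref{e:decay} and the Haar case,
\[
\|h^w\|+\|h^w\|_{X_m}\le C2^{-(|w_1|+|w_2|)/2}\big(1+2^{-m}N(S)\big)^{1/2}\|h\| .
\]
The sums of $h^w$ over $|w_1|,|w_2|\le t$ converge to $h$ uniformly on $[0,1)^2$ as $t\to\infty$. This proves (a). For (b), choose $t$ so that the remaining terms are small relative to $\varepsilon\|h\|$ in both norms whenever $N(S)\le2^m$. The partial sum involves Haar shapes of total size at most $4^{t+1}N(S)$. So Definition~\ref{d:even} gives the claim when $\delta$ is small. \qed

\section{Appendix: Proofs of Theorems~\ref{t:square} and~\ref{t:torus}}\label{a:krig}

\begin{result}\label{r:upper}
Let $G_s$ be as in Lemma~\ref{l:transfer}. Let $\lambda_s\ge0$ be any numbers with $\sum_s2^{|s|}\lambda_s<\infty$, and define $\lambda_i^*$ and $\tau$ from them as in Section~\ref{s:pro}. Suppose that $h=\sum_sh_s$ with $h_s\in G_s$, that $\sum_{s\ne0}\|h_s\|^2/\lambda_s\le1$, and that $h$ vanishes on $X_m$. If $n\ge1$ and $2^m\ge Cn$, then
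\[
\sup_{[0,1)^2}|h|^2\le C\tau(n)\qquad\text{and}\qquad\|h\|^2\le C\tau(n)/n,
\]
where $C$ depends at most on $r$.
\end{result}
\begin{proof}
Nonzero shapes with $\lambda_s=0$ have $h_s=0$ and are omitted. Arrange the list $(\lambda_i^*)$ so that each shape occupies consecutive positions, and let $n_s$ be the last position of $s$. Let $S_0$ consist of $0$ and the shapes with $n_s\le2n$. For $i\ge1$, let $S_i$ consist of the nonzero shapes with $2^in<n_s\le2^{i+1}n$. Write $h=h'+h''$, where $h'$ is the sum over $S_0$.

We have $\sup|h_s|^2\le C2^{|s|}\|h_s\|^2$, and every shape outside $S_0$ has at least half of its positions beyond $n$. So $\sup|h''|^2\le C\tau(n)$ by Cauchy--Schwarz. Also $\|h''\|^2\le\lambda^*_{2n}\le\tau(n)/n$. Lemma~\ref{l:transfer}(a), applied to each $S_i$, and Cauchy--Schwarz give
\[
\|h''\|^2_{X_m}\le C\sum_{i\ge1}2^i\lambda^*_{2^in}\le C\tau(n)/n .
\]
Since $N(S_0)\le2n+1$ and $h'=-h''$ on $X_m$, Lemma~\ref{l:transfer}(b) gives $\|h'\|^2\le C\tau(n)/n$. Finally, $\sup|h'|^2\le CN(S_0)\|h'\|^2\le C\tau(n)$.
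\end{proof}

We also use the following standard bound (Micchelli and Wahba, 1981). If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the covariance operator on the square, then
\begin{equation}\label{e:MW}
\IM(\xi)\ge\sum_{i>|\xi|}\mu_i .
\end{equation}
It holds for simple kriging, and an unknown trend can only increase the error.

\begin{proof}[Proof of Theorem~\ref{t:torus}]
Let $\lambda_s$ be the largest $f_k$ among the frequencies of $T_s$. The sets $\{k:f_k\ge t\}$ are lower. So the proof of Theorem~\ref{t:lower} shows that $\lambda_i^*$ is at most the $\lceil i/9\rceil$-th largest $f_k$, and hence $\tau(9n)\le9\tau_{\rm per}(n)$. For large $C$, every $h\in\mathcal B(\xi^*_{Cn})$ satisfies the hypotheses of Result~\ref{r:upper} with $G_s=T_s$ and with $9n$ in place of $n$. The upper bounds follow from Section~\ref{s:model}, and the lower bound from \eqref{e:MW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:square}]
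Increase $r$ so that $4^r\ge2D$. All constants may depend on $D$ and $r$.

\emph{Regularity of $\tau$.} Map a nonzero shape $s$ to $s+(2,0)$ if $s_1\ge1$, and to $s+(0,2)$ otherwise. This map is injective and multiplies $2^{|s|}$ by $4$. By \eqref{e:class}, it decreases $\lambda_s$ by a factor of at most $D^3$. Hence
\begin{equation}\label{e:doub}
\lambda^*_i\le D^3\lambda^*_{2i}\quad(i\ge2),\qquad\tau(n)\le D^3\tau(2n)\quad(n\ge1).
\end{equation}

\emph{Upper bound.} Let $w$ be an integrable function on $\R$ satisfying the one-variable form of \eqref{e:class}. Put $w_a=2^{-a}\int_{B_a}w$ and $\Delta_a=\pi_a^r-\pi^r_{a-1}$. We claim that $h(z)=\int e^{i\omega z}g(\omega)\,d\omega$ satisfies
\begin{equation}\label{e:oned}
\sum_{a\ge0}\|\Delta_ah\|^2/w_a\le C\int|g|^2/w .
\end{equation}
Let $h^t$ be the part of the integral over $B_t$, and let $b_t^2=\int_{B_t}|g|^2/w$. By Young's inequality, it suffices to show that $\|\Delta_ah^t\|^2\le C2^{-|a-t|}w_ab_t^2$. There are three cases.
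\begin{itemize}
\item For $a=t=0$, this is the Cauchy--Schwarz inequality.
\item For $a\ge\max(t,1)$, use $\|\Delta_ah^t\|\le C2^{-ar}\|(h^t)^{(r)}\|_{L_2(\R)}$ and Plancherel's theorem. For $|\omega|\le2^a$, the doubling condition gives $|2^{-a}\omega|^{2r}w(\omega)\le C|2^{-a}\omega|\,w_a$.
\item For $t>a$, we have $w\le Cw_a$ on $B_t$. A function $\psi$ in the range of $\pi^r_a$, extended by zero, satisfies $\|\psi(\cdot+\theta)-\psi\|^2\le C2^a|\theta|\,\|\psi\|^2$. Hence $\int_{B_t}|\hat\psi|^2\le C2^{a-t}\|\psi\|^2$, and the bound follows by duality.
\end{itemize}
Inequality \eqref{e:oned} extends to Hilbert space valued $g$ by expansion in an orthonormal basis.

Every $h_0$ in the unit ball of $\mathcal H$ has the form $\int e^{i\omega\cdot z}g(\omega)\,d\omega$ with $\int|g|^2/f\le1$. Apply \eqref{e:oned} in the first variable with $w=f(\cdot,\omega_2)$. Then apply it in the second variable with $w=2^{-s_1}\int_{B_{s_1}}f(\omega_1,\cdot)\,d\omega_1$. This gives $\sum_s\|\Delta^r_sh_0\|^2/\lambda_s\le C$. The trend lies in $H_0^r$, and the expansion of a continuous function converges to it on $[0,1)^2$. So Result~\ref{r:upper}, \eqref{e:dual} and \eqref{e:doub} give
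\[
\SM(\xi_n^*)\le C\tau(\lfloor n/C\rfloor)\le C'\tau(n)\qquad(n\ge n_0).
\]

\emph{Lower bound.} Take a smooth nonzero $\chi\ge0$ supported in $[0,1]$. Then $|\hat\chi|\ge c$ on $[-1,1]$. Choose a multiple $\Omega$ of $2\pi$ so large that $\sum_{l\ne0}|\hat\chi(\theta+\Omega l)|\le|\hat\chi(\theta)|/5$ for $|\theta|\le1$. Fix $i\ge1$ and put $t=\lambda^*_{16i}$. The nonzero shapes with $\lambda_s\ge t$ have total size at least $12i$. Divide them into those with $s_1,s_2\ge1$, those with $s_1=0$, and those with $s_2=0$. One of these families has size at least $4i$.

Suppose that it is the first. Let $\Lambda$ consist of all $k$ with $2^{s_l-1}\le k_l<2^{s_l}$, $l=1,2$, for some $s$ in the family. Then $|\Lambda|\ge i$. Consider the functions
\[
\psi(z)=\chi(z_1)\chi(z_2)\sum_{k\in\Lambda}a_ke^{\mathrm i\Omega k\cdot z},\qquad\text{for which }\|\psi\|^2\le C\sum_k|a_k|^2 .
\]
For $\theta\in[-1,1]^2$, diagonal dominance gives $\sum_{k\in\Lambda}|\hat\psi(\Omega k+\theta)|^2\ge c\sum_k|a_k|^2$, and \eqref{e:class} gives $f(\Omega k+\theta)\ge ct$. So the covariance form $\int|\hat\psi|^2f$ is at least $ct\|\psi\|^2$ on a space of dimension at least $i$.

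For the family with $s_1=0$, take $k_1=0$ and integrate over $|\omega_1|\le1$ first. The same argument then applies in the second variable. The third family is symmetric. By the min--max principle, $\mu_i\ge c\lambda^*_{16i}$ in all cases. With \eqref{e:MW} and \eqref{e:doub}, every design with at most $2n$ points has $\IM(\xi)\ge c\tau(n)$. The middle inequality of the theorem is immediate.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adcock, B. and Gupta, A. (2026). Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d.\ samples. arXiv:2604.07660.

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24.

Baran, S., Sikolya, K. and Stehl\'ik, M. (2015). Optimal designs for the methane flux in troposphere. \emph{Chemometr. Intell. Lab. Syst.} 146.

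Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.

Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.

Bilyk, D. and Feldheim, N. (2017). The two-dimensional small ball inequality and binary nets. \emph{J. Fourier Anal. Appl.} 23.

Broder, A. and Shamir, E. (1987). On the second eigenvalue of random regular graphs. \emph{Proc. 28th FOCS}.

Christ, M. and Kiselev, A. (2001). Maximal functions associated to filtrations. \emph{J. Funct. Anal.} 179.

Cohen, A., Migliorati, G. and Nobile, F. (2017). Discrete least-squares approximations over optimized downward closed polynomial spaces in arbitrary dimension. \emph{Constr. Approx.} 45.

Dai, F., Prymak, A., Shadrin, A., Temlyakov, V. and Tikhonov, S. (2023). On the cardinality of lower sets and universal discretization. \emph{J. Complexity} 76. arXiv:2208.02113.

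Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2021). G-optimal grid designs for kriging models. arXiv:2111.06632.

Dolbeault, M., Krieg, D. and Ullrich, M. (2023). A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.} 63.

K\"a{\ss}emodel, B., Neumayer, S. and Ullrich, T. (2026). Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302.

Krieg, D., Pozharska, K., Ullrich, M. and Ullrich, T. (2023). Sampling recovery in $L_2$ and other norms. arXiv:2305.07539.

Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.} 21.

Luby, M. and Rackoff, C. (1988). How to construct pseudorandom permutations from pseudorandom functions. \emph{SIAM J. Comput.} 17.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182.

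Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}. Academic Press.

Neumayer, S. and Ullrich, T. (2026). A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556.

Nitzan, S., Olevskii, A. and Ulanovskii, A. (2016). Exponential frames on unbounded sets. \emph{Proc. Amer. Math. Soc.} 144.

Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164.

Temlyakov, V. N. (2018). Universal discretization. \emph{J. Complexity} 47. arXiv:1708.08544.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Wahba, G. (1990). \emph{Spline Models for Observational Data}. SIAM.

Ylvisaker, D. (1975). Designs on random fields. In \emph{A Survey of Statistical Design and Linear Models}. North-Holland.

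\endgroup
\end{document}
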